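\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\conv}{conv}
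\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmin}{argmin}

\title{Bypassing the Context Distribution:\\ Efficient Linear Contextual Bandits with Low-Discrepancy Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wei and Zimmert (2023) gave a polynomial-time algorithm with $\otil(d^2\sqrt T)$ regret for linear contextual bandits with adversarial losses and i.i.d.\ action sets from an unknown distribution. We remove the i.i.d.\ assumption. When an adversary chooses both the losses and the action sets, our polynomial-time algorithm has regret $\otil(d\sqrt T+d^2\Gamma+\min\{d^4,d^{3/2}\sqrt T\})$. The \emph{discrepancy} $\Gamma$, which need not be known, measures how much the cumulative loss of a fixed linear policy changes when its contexts are resampled from the past. Since it is a signed sum, it can be $\otil(\sqrt{dT})$ even when the contexts are deterministic, or when an adversary who sees all contexts and losses has rescheduled every round. For i.i.d.\ contexts $\Gamma=0$, and the leading term is optimal up to logarithms. No polynomial-time algorithm can lower the exponent of $\Gamma$ unless DNF formulas are efficiently PAC learnable.
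\end{abstract}

\section{Introduction}

In a linear contextual bandit, the learner is repeatedly shown a set of feature vectors in $\R^d$, called the context or action set. It picks one vector and observes a loss whose mean is linear in that vector. Efficient algorithms are known for two models. In one, the contexts are arbitrary and the loss vector is fixed. In the other, the loss vectors are arbitrary and the contexts are i.i.d.

For the second model, \citet{liu2023} showed that past contexts can replace a simulator of the context distribution. Their main theorem is an $\otil(d^2\sqrt T)$ regret bound in time polynomial in $d$, $T$ and the number of actions $K$. \citet{vanerven2025} improved this to $\otil(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$, using only linear optimization over the action sets. Both analyses need each context to be a fresh draw, independent of the learner's current policy and of the current loss. This excludes periodic schedules, and it excludes requests that pass through a queue that may reorder them.

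Some restriction is needed, since the problem with arbitrary contexts and losses is computationally hard \citep{kanade2014}. We show that it suffices for the contexts to look stationary to each \emph{fixed} linear policy, in the sense of partial sums. They need not look random to the learner. If $\Gamma$ bounds these partial sums (Definition~\ref{def:disc}), our algorithm guarantees
\begin{equation}\label{eq:intro}
\Reg\le\otil\Big(d\sqrt T+d^2\Gamma+\min\{d^4,\;d^{3/2}\sqrt T\}\Big)
\end{equation}
against every linear policy. It uses no simulator and is not told $\Gamma$.

For example, take an i.i.d.\ instance and give it to an adversary who sees all of it, moves every round by up to $\sqrt T$ positions, and overwrites $\sqrt T$ rounds. The regret is still $\otil(\poly(d)\sqrt T)$. In the model of \citet{liu2023} we have $\Gamma=0$ for all policies. There \eqref{eq:intro} is, up to logarithms, never worse than the two bounds above, and for $T\ge d^6$ it matches the $\Omega(d\sqrt T)$ lower bound \citep{dani2008}.

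The main idea is to make the algorithm pay for its own changes of policy. Low discrepancy only controls a policy that stays fixed, so every change can cost $\poly(d)\Gamma$. We therefore freeze the sampling distribution until the observed losses show a large trend, and meanwhile bet on that trend. The bet has always made a profit by the time an update is due, whatever the contexts were. This profit covers the cost of the update.

\begin{table}[t]
\centering\small
\caption{Adversarial linear contextual bandits, with logarithms in $d$ and $T$ omitted. ``Oracle'' means $\poly(d,T)$ arithmetic operations and linear optimization calls. Linear EXP4 competes with a finite net of linear policies when contexts are arbitrary.}
\vspace{4pt}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Contexts & Regret & Computation\\\hline
\citet{dai2023} & i.i.d., simulator & $\sqrt{dT\log K}$ & $\poly(K,d,T)$\\\hline
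\citet{liu2023}, logdet-FTRL & i.i.d. & $d^2\sqrt T$ & $\poly(K,d,T)$\\\hline
\citet{vanerven2025} & i.i.d. & $\min\{d^2\sqrt T,\sqrt{d^3T\log K}\}$ & oracle\\\hline
\citet{liu2023}, Linear EXP4 & arbitrary & $d\sqrt T$ & $T^d$\\\hline
Theorem~\ref{thm:main} & arbitrary & Eq.~\eqref{eq:intro} & oracle\\\hline
\end{tabular}
\end{table}

\subsection{Related work}
We use the categories of \citet{liu2023}. The first letter says whether the contexts are stochastic or adversarial, and the second does the same for the losses.

\paragraph{Stochastic contexts and adversarial losses (S-A)}
\citet{neu2020} gave an efficient algorithm for a known context distribution, and \citet{dai2023} reached the near-optimal rate with a simulator. The simulator-free results of \citet{liu2023} and \citet{vanerven2025} are the closest to ours. More recent $\sqrt T$ bounds cover linear MDPs \citep{liu2026}, and general policy classes given a simulator and a policy optimization oracle \citep{banihashem2026}.

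\paragraph{Adversarial contexts and a fixed loss (A-S)}
Optimism gives $\otil(d\sqrt T)$ regret \citep{abbasi2011}. For a fixed loss, \citet{hanna2023} reduce i.i.d.\ contexts to a single action set. \citet{buyukkalayci2026} extend that reduction to Markov contexts by delaying the feedback, and the lag in Definition~\ref{def:disc} plays a similar role.

\paragraph{Adversarial contexts and adversarial losses (A-A)}
This is our setting. Linear EXP4 \citep{liu2023} applies, but takes exponential time. \citet{kanade2014} show that an efficient algorithm with $\poly(d)T^{1-c}$ regret would learn DNF formulas, even for sleeping experts with full information. For a fixed action set, departures from linearity have been studied under corruption and perturbation budgets \citep{liu2024,cheng2026}.

\paragraph{Techniques we build on}
From \citet{vanerven2025} we take exponential weights over the average of past action sets, the Frank--Wolfe decomposition into linear policies, and the shrinkage bonus. That bonus goes back to \citet{lee2020} and \citet{zimmert2022}. Padding the feature set by a ball appears in \citet{liu2026}, and estimators built from a pair of samples appear in \citet{wei2026}. That an online learner profits from a large cumulative gradient is familiar from unconstrained online learning \citep{streeter2012}. We adapt to $\Gamma$ by corralling \citep{agarwal2017,foster2020}, with an Exp3.P-type master \citep{auer2002}.

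\subsection{Computational Complexity}
The algorithm accesses the current and past action sets only through linear optimization. It makes $\poly(d,T)$ such calls and $\poly(d,T)$ real arithmetic operations. In particular, it runs in $\poly(K,d,T)$ time on explicit action sets. The degree of the polynomial is high, and we have not optimized it or the logarithmic factors.

\section{Preliminaries}
Let $\ball$ be the Euclidean unit ball of $\R^d$, and let $T\ge3$. In each round $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item The environment chooses $y_t\in\ball$ and a nonempty compact set $\calA_t\subset\ball$. The choice may be random and may depend on the past in any way.
\item The learner sees $\calA_t$ and picks $a_t\in\calA_t$.
\item The learner observes $\ell_t\in[-1,1]$, whose conditional mean is $\ip{a_t,y_t}$.
\end{enumerate}
Formally, $(\calF_t)$ is a filtration in which everything generated in rounds $1,\dots,t$ is $\calF_t$-measurable. It may also carry private information of the environment, and $\calF_t=\calF_0$ for $t<0$. Put $\calG_t=\sigma(\calF_{t-1},\calA_t,y_t)$ and $\E_t=\E[\,\cdot\mid\calG_t]$. The learner's coins in round $t$ are independent of $\calG_t$. The mean in step~3 is conditional on $\calG_t$ and these coins.

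A policy is a measurable map with $\pi(\calA)\in\conv(\calA)$, and the regret against it is
\[
\Reg(\pi)=\E\Big[\sum_{t=1}^T\ip{a_t-\pi(\calA_t),y_t}\Big].
\]
The linear optimization oracle evaluates the \emph{linear policies} $\pi_\phi(\calA)\in\argmin_{a\in\calA}\ip{a,\phi}$, with fixed tie-breaking. We will only need the finite class
\[
\Pi_0=\{\pi_\phi:\ \phi\in d^{-1}\mathbb Z^d,\ \|\phi\|\le13T^3\},\qquad\log|\Pi_0|=\order(d\log(dT)).
\]

\begin{definition}[Discrepancy]\label{def:disc}
For an integer lag $\tau\ge1$, let $\psi_t(\pi)=\E[\pi(\calA_t)\mid\calF_{t-\tau},y_t]$ and $\bar\psi_n(\pi)=\frac1n\sum_{t\le n}\psi_t(\pi)$. The discrepancy of $\pi$ is
\[
\disc_\tau(\pi)=\max_{1\le n<t\le\min\{2n,T\}}\Big|\sum_{s=n+1}^t\ip{\psi_s(\pi)-\bar\psi_n(\pi),\,y_s}\Big|.
\]
\end{definition}

The main case is $\tau=1$. If the sequence is fixed in advance, then $\psi_t(\pi)=\pi(\calA_t)$. The sum then compares the loss of $\pi$ in rounds $n+1,\dots,t$ with its loss on contexts resampled from the first $n$ rounds. In the model of \citet{liu2023}, $\psi_t(\pi)$ is constant, so $\disc_1(\pi)=0$ for every policy. In general, since $\|\sum_{s=n+1}^ty_s\|\le n$, any reference vector $\psi$ gives
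\begin{equation}\label{eq:cusum}
\disc_\tau(\pi)\le2\max_t\Big|\sum_{s\le t}\ip{\psi_s(\pi)-\psi,y_s}\Big|+\max_t\Big\|\sum_{s\le t}(\psi_s(\pi)-\psi)\Big\|.
\end{equation}

\paragraph{Notations}
We write $L=\log T$, $\|x\|_A=\sqrt{x^\top Ax}$, and $\TV$ for total variation distance. The notation $\otil$ hides universal constants and powers of $\log(dT)$. We set $v/\|v\|=0$ when $v=0$.

\section{Lazy Exponential Weights with a Tilt}

Low discrepancy does not by itself protect the usual algorithms. Let $d=1$ and $T=k^2$ with $4\mid k$. Let $y_t$ cycle through $k$ copies of $1$, then $2k$ copies of $-1$, then $k$ copies of $1$. With $S_t=\sum_{s<t}y_s$, put $\calA_t=\{-1,1\}$ if $S_ty_t<0$ and $\calA_t=\{0\}$ otherwise. Every policy has total loss zero. Taking $\psi=\pi(\{-1,1\})/2$ in \eqref{eq:cusum} shows that every discrepancy is $\order(\sqrt T)$. Yet exponential weights on each context, with full information and learning rate $1/\sqrt T$, loses $\tanh(|S_t|/k)$ whenever $S_ty_t<0$. Its regret is $\Omega(T)$.

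Our algorithm restarts in \emph{epochs}. For $n=1,2,4,\dots$, epoch $n$ consists of rounds $n+1,\dots,\min\{2n,T\}$. In each epoch a master (Section~\ref{sec:master}) chooses among copies of Algorithm~\ref{alg:base} with different learning rates. Each copy divides the epoch into its own \emph{phases}.

\begin{algorithm}[t]
\caption{Base learner for epoch $n$, with learning rate $\eta\le1/\sqrt T$}\label{alg:base}
\textbf{Definitions}: $r=\frac1{1000L}$, \ $B=\frac r\eta$, \ $\lambda=\frac{r^2}{5d}$, \ $\rho=\frac r{1600d^2}$, \ $N=\lceil n/d\rceil$.\\
To \emph{open a phase}, set $G=0$ and compute an estimate $P\succeq0$ of $\Sigma_\theta^{-1}$.\\
At the end of round $n$, set $\theta=0$ and open a phase. In each round $t$ of the epoch:
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item The master announces $w_t$ and selects this learner with probability $w_t$. If it is not selected, set $g_t=0$ and go to step 4.
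\item Draw $z,z'$ independently from $q_\theta$, and set
\[
\chi=17\eta\ip{z-z',PG},\qquad I=\ind\big\{|\chi|\le\tfrac14,\ \|z-z'\|_P\le20L\sqrt d\big\},\qquad p=\tfrac12-I\chi.
\]
\item With probability $p$, play $\pi^z$ and set $g_t=\frac{I\ell_t}{2pw_t}(z-z')$.\\
Otherwise, play $\pi^{z'}$ and set $g_t=\frac{I\ell_t}{2(1-p)w_t}(z'-z)$.
\item Set $G\gets G+g_t$.
\item If $\|G\|_P\ge B$ or the phase has lasted $N$ rounds, update $\theta\gets(1-\lambda)\theta+\eta PG$, reset $\theta$ to $0$ if $\|\theta\|>T^3$, and open a new phase.
\end{enumerate}
\end{algorithm}

\subsection{Mean features and the execution of Algorithm~\ref{alg:base}}\label{sec:exec}
Fix an epoch $n$, and define
\[
\hat\psi(\pi)=\frac1n\sum_{s\le n}\pi(\calA_s),\qquad\calK=\frac1n\sum_{s\le n}\conv(\calA_s)+\frac1T\ball .
\]
Let $q_\theta$ be the distribution on $\calK$ with density proportional to $e^{-\ip{\theta,z}}$. Denote its mean by $x_\theta$ and its covariance by $\Sigma_\theta$. Lemma~\ref{lem:fw} turns each $z\in\calK$ into a mixture $\pi^z$ of policies in $\Pi_0$ with $\hat\psi(\pi^z)\approx z$. To play $\pi^z$, we draw one of its components and apply it to $\calA_t$.

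Exact sampling is not required. The draws in step~2 come from a sampler whose law is within total variation $T^{-4}$ of $q_\theta$. Except with conditional probability $T^{-2}$, each estimate $P$ is \emph{accurate}, meaning that
\begin{equation}\label{eq:P}
(1-\rho)\Sigma_\theta^{-1}\preceq P\preceq(1+\rho)\Sigma_\theta^{-1}.
\end{equation}
Both tasks take polynomial time (Lemma~\ref{lem:comp}).

\subsection{The loss estimator and its bias}
The vector $PG$ estimates the sum $Y$ of the loss vectors in a phase. It would be essentially unbiased if the loss of $\pi^z$ over the phase were $\ip{z,Y}$. There are two sources of error.

The first is that the contexts of the phase differ from those of the first $n$ rounds. Since $q_\theta$ is frozen, this error is $\order(\Gamma+\tau)$ for the entire phase. The second is the sampling error in $\hat\psi$. We bound it by a small multiple of $\|Y\|_{\Sigma_\theta}$ plus a lower-order term (Lemma~\ref{lem:local}), and the stopping rule keeps the conditional mean of $Y$ at norm $\order(B)$.

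For small enough $\eta$, the bias is therefore $\order(b)$ in the norm $\|\cdot\|_{\Sigma_\theta}$, where $b=rB/(25d)$. Against a comparator $u\in\calK$, each phase incurs an error of order $b\|u-x_\theta\|_{\Sigma_\theta^{-1}}$.

\subsection{The bonus term and the tilt}
The factor $1-\lambda$ in step~5 acts as a bonus. It replaces this comparator-dependent error by $\order(db)$. Adding the stability cost of the update, a phase costs at most $17\eta B^2$. This cost does not shrink with the length of the phase, and the environment controls the number of phases.

The tilt $\chi$ recovers the cost. Compared with playing $q_\theta$, it lowers the expected loss in round $t$ by $34\eta\ip{PG,\E_tg_t}$. Over a phase,
\begin{equation}\label{eq:profit}
2\sum_t\Big\langle P\sum_{s<t}g_s,\ g_t\Big\rangle=\Big\|\sum_tg_t\Big\|_P^2-\sum_t\|g_t\|_P^2 .
\end{equation}
So every phase that reaches the threshold earns $17\eta B^2$, at the price of the usual variance term. This step uses nothing about the contexts. At most $d+1$ phases end below the threshold.

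\subsection{Handling unknown discrepancy}\label{sec:master}
Let $M=\lceil\log_2T\rceil$ and $\beta=10^5dL^2/\sqrt T$. If $M\beta>1/2$, any learner has regret at most $2T=\otil(d\sqrt T)$, and we play arbitrarily. From now on we assume $M\beta\le1/2$, which implies $d\le\sqrt T$ and $T\ge10^{10}$.

Algorithm~\ref{alg:master} runs $M$ base learners. Importance weighting keeps each of them estimating the whole loss sequence, so the master's choices do not disturb the cancellations in Definition~\ref{def:disc}. The term $-\beta/w_{t,i}$ compensates for the extra variance.

\begin{algorithm}[t]
\caption{Master}\label{alg:master}
Play arbitrarily in round $1$. In each epoch $n$, start copies $i=0,\dots,M-1$ of Algorithm~\ref{alg:base} with $\eta_i=2^{-i}/\sqrt T$. In each round $t$ of the epoch:
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Set $\nu_{t,i}\propto\exp\big(-T^{-1/2}\sum_{n<s<t}\hat\ell_{s,i}\big)$ and $w_{t,i}=(1-M\beta)\nu_{t,i}+\beta$.
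\item Select $i_t\sim w_t$, and run one round of every copy.
\item Set $\hat\ell_{t,i}=(\ell_t\ind\{i_t=i\}-\beta)/w_{t,i}$ for all $i$.
\end{enumerate}
\end{algorithm}

\subsection{Overall regret analysis}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:master} takes only $d$ and $T$ as input and uses $\poly(d,T)$ operations and oracle calls. Consider any environment and any policy $\pi^\star$. Let $\tau\ge1$ and $\Gamma\ge0$ be such that, with probability at least $1-1/T$, we have $\disc_\tau(\pi)\le\Gamma$ for all $\pi\in\Pi_0\cup\{\pi^\star\}$. Then
\[
\Reg(\pi^\star)\le\otil\Big(d\sqrt T+d^2\Gamma+\min\big\{d^4\tau,\ \sqrt{d^3\tau T}\big\}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Fix an epoch and a base learner whose $\eta$ is small enough. Let $m$ be its number of phases, and let $h_e(u)$ be the upper bound on $\|u-x_\theta\|_{\Sigma_\theta^{-1}}$ in phase $e$ from Lemma~\ref{lem:geom}. The regret of this learner splits into four terms. In expectation and up to additive constants,
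\begin{itemize}[itemsep=0pt]
\item $\textbf{Bias}\le\sum_e(5bh_e(u)+2b)$,
\item $\textbf{Bonus}=\sum_e(20db-5bh_e(u))$,
\item $\textbf{EW-Reg}\le2dL/\eta+16\eta B^2m$,
\item $\textbf{Tilt}\le-17\eta B^2(m-d-1)+102\eta d\sum_t1/w_t$.
\end{itemize}
The terms $h_e(u)$ cancel. Since $22db\le\eta B^2$, the total coefficient of $m$ is nonpositive. The master removes $\sum_t1/w_t$ at a cost of $\otil(d\sqrt T)$, which leaves $\order(dL/\eta)$. Appendix~\ref{app:regret} gives the full proof.
\end{proof}

\section{Contexts with Low Discrepancy}

The following bounds all hold for the same algorithm, which is not told which case applies. The proof is in Appendix~\ref{app:examples}.

\begin{corollary}\label{cor:examples}
For every policy $\pi^\star$, Theorem~\ref{thm:main} applies with the following parameters.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \textbf{Adversarial rescheduling.} Start from fixed losses and i.i.d.\ contexts. Before play, an adversary who sees all pairs $(\calA_t,y_t)$ permutes them, moving each by at most $W$ positions, and then overwrites at most $C$ of them. Then $\tau=1$ and $\Gamma=\order(\sqrt{dTL}+W+C)$.
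\item \textbf{Periodic contexts.} The law of $\calA_t$ given $(\calF_{t-1},y_t)$ is periodic in $t$ with period $W$, with point masses allowed, and $\sum_{t<T}\|y_{t+1}-y_t\|\le V$. Then $\tau=1$ and $\Gamma=\order(W(1+V))$.
\item \textbf{Random order.} The losses are fixed, and $T$ arbitrary action sets arrive in uniformly random order. Then $\tau=1$ and $\Gamma=\order(\sqrt{dTL})$.
\item \textbf{Approximate independence.} The laws $D_t$ of $\calA_t$ given $(\calF_{t-\tau},y_t)$ satisfy $\sum_t\TV(D_t,D)\le C$ for some $D$. Then $\Gamma=6C$.
\end{enumerate}
\end{corollary}

Case (d) with $\tau=1$ and $C=0$ is the model of \citet{liu2023}, including adaptive losses. Case (d) also covers exogenous Markov contexts with fixed losses, where $\tau$ and $C$ are at most the mixing time up to a logarithmic factor. In cases (a)--(c), the sum $\sum_t\TV(D_t,D)$ can be $\Omega(T)$ for every $D$.

\paragraph{The exponent of $\Gamma$}
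Every discrepancy is at most $2T$. An efficient algorithm with regret $\poly(d)(T^{1-c}+\Gamma^{1-c})$, for a constant $c>0$, would therefore have regret $\poly(d)T^{1-c}$ on all sequences. Sleeping experts are the special case $\calA_t\subseteq\{e_1,\dots,e_d\}$, with losses scaled by $1/\sqrt d$, and rankings of the experts are linear policies. By \citet{kanade2014}, such an algorithm would agnostically learn disjunctions in polynomial time, and hence PAC learn DNF formulas.

\section{Conclusions}
Efficient $\sqrt T$ regret against adversarial linear losses does not require random contexts. It is enough that the partial sums of fixed linear policies are balanced. We do not know the best power of $d$ in front of $\Gamma$, or whether the last term of \eqref{eq:intro} can be removed. The discrepancy can also be large when the loss vector is fixed and the contexts drift. A bound in terms of the covariance between contexts and losses alone would cover that case as well, and we leave it open.

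\appendix

\section{Summary of Notation}
Fix $\pi^\star$, $\tau$ and $\Gamma$ as in Theorem~\ref{thm:main}, and let $\Pi=\Pi_0\cup\{\pi^\star\}$. We assume $d\tau\le T$, since otherwise the claimed bound exceeds $T$. Round $1$ and the epochs with $n<d$ contribute $\order(d)$ regret, so we fix an epoch with $n\ge d$. Then $N\le2n/d$. With $b=rB/(25d)$, the parameters satisfy
\begin{equation}\label{eq:params}
\lambda=5\eta b,\qquad64d\rho B=b,\qquad22db\le\eta B^2,\qquad2b\le B,\qquad8d\rho\le\tfrac12 .
\end{equation}
We also define
\begin{align*}
\Lambda(\theta)&=\log\Big(\frac1{\operatorname{vol}\calK}\int_\calK e^{-\ip{\theta,z}}dz\Big),&\Delta(\pi)&=\bar\psi_n(\pi)-\hat\psi(\pi),\\
h_\theta(z)&=4d+\ip{\theta,z-x_\theta},&h^\circ_\theta(\pi)&=h_\theta(\hat\psi(\pi))-\|\theta\|/T .
\end{align*}
Functions of $\pi\in\Pi$ are extended to mixtures by averaging, including when the mixture weights depend on the data.

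\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:geom}
Fix $\theta$, and write $x=x_\theta$ and $\Sigma=\Sigma_\theta$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\|v\|_\Sigma\le\frac12$, then $\Lambda(\theta+v)\le\Lambda(\theta)-\ip{x,v}+\|v\|_\Sigma^2$.
\item $\|\theta\|_\Sigma\le\sqrt d$.
\item $\|z-x\|_{\Sigma^{-1}}\le h_\theta(z)$ for all $z\in\calK$. Moreover, $h_\theta^\circ(\pi)\ge0$ for every policy $\pi$.
\item If $z,z'\sim q_\theta$ are independent and $\|v\|_\Sigma\le1$, then $\Pr[|\ip{v,z-z'}|>s]\le4e^{-s/2}$ for all $s\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\nabla\Lambda(\theta)=-x$ and $\nabla^2\Lambda(\theta)=\Sigma$. By \citet{bubeck2015} and \citet{chewi2023}, $\Lambda$ is self-concordant, and $F(z)=\sup_{\theta'}\{-\ip{\theta',z}-\Lambda(\theta')\}$ is a $d$-self-concordant barrier for $\calK$. It satisfies $\nabla F(x)=-\theta$ and $\nabla^2F(x)=\Sigma^{-1}$. We use standard properties of such functions \citep[Sections 4.1--4.2]{nesterov2004}.

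For (i), the Taylor remainder is at most $-s-\log(1-s)\le s^2$, where $s=\|v\|_\Sigma$. Part (ii) is the definition of the barrier parameter.

For (iii), let $\bar z=(x+z)/2$ and $s=\|\bar z-x\|_{\Sigma^{-1}}$. Self-concordance gives $\ip{\nabla F(\bar z)-\nabla F(x),\bar z-x}\ge s^2/(1+s)\ge s-1$. The barrier property gives $\ip{\nabla F(\bar z),z-\bar z}\le d$. Since $z-\bar z=\bar z-x$, we obtain $2s\le2d+2+\ip{\theta,z-x}\le h_\theta(z)$. The second claim holds because $h^\circ_\theta(\pi)$ is the value of $h_\theta$ at $\hat\psi(\pi)-\theta/(T\|\theta\|)\in\calK$.

For (iv), applying (i) to $\pm v/2$ gives $\E e^{\ip{v,z-z'}/2}\le e^{1/2}$. Now use Markov's inequality and symmetry.
\end{proof}

\begin{lemma}\label{lem:fw}
Given $z\in\calK$, one can compute deterministically, with $\poly(d,T)$ operations and oracle calls, a mixture $\pi^z$ of policies in $\Pi_0$ such that $\|\hat\psi(\pi^z)-z\|\le T^{-1}+T^{-3}$.
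\end{lemma}
\begin{proof}
Let $J=12T^6$ and $R_0=0$. For $j=1,\dots,J$, let $\phi_j$ be a nearest point of $d^{-1}\mathbb Z^d$ to $R_{j-1}$, and set
\[
v_j=\hat\psi(\pi_{\phi_j})-\frac{\phi_j}{T\|\phi_j\|},\qquad R_j=R_{j-1}+v_j-z .
\]
The point $v_j$ minimizes $\ip{\phi_j,\cdot}$ over $\calK$, so $\ip{\phi_j,v_j-z}\le0$. Also $\|\phi_j-R_{j-1}\|\le\frac12$ and $\|v_j-z\|\le3$. Hence $\|R_j\|^2\le\|R_{j-1}\|^2+3+9$. It follows that $\|R_j\|\le12T^3$ and $\pi_{\phi_j}\in\Pi_0$ for all $j$. The uniform mixture $\pi^z$ of the $\pi_{\phi_j}$ satisfies $\|\hat\psi(\pi^z)-z\|\le T^{-1}+\|R_J\|/J$.
\end{proof}
If the sampler returns a point outside $\calK$, we run the same procedure. It still yields a playable policy, which is all we need in that case.

\begin{lemma}\label{lem:comp}
For $\|\theta\|\le T^3$, the sampler and the estimate $P$ of Section~\ref{sec:exec} can be implemented with $\poly(d,T)$ operations and oracle calls.
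\end{lemma}
\begin{proof}
The body $\calK$ lies in $2\ball$ and contains a known ball of radius $1/T$. Linear optimization over it takes $n$ oracle calls. For such a body, one can sample within total variation $\epsilon$ of $q_\theta$ in time $\poly(d,T,1/\epsilon)$. This follows from the reduction of membership to optimization \citep{gls1988} and log-concave sampling \citep{lv2007}, as in \citet{vanerven2025}.

Let $P$ be the pseudo-inverse of $\frac1{2k}\sum_{j\le k}(z_j-z_j')(z_j-z_j')^\top$. With exact samples, this matrix has mean $\Sigma_\theta$. After whitening, its entries have variance $\order(1/k)$ by Lemma~\ref{lem:geom}(iv). By Chebyshev's inequality, $k=\order(d^2T^2/\rho^2)$ pairs give whitened Frobenius error at most $\rho/2$, and hence \eqref{eq:P}, except with probability $T^{-2}/2$. Taking $\epsilon=T^{-2}/(4k)$ adds at most $T^{-2}/2$.
\end{proof}

\section{Concentration Inequalities}

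\begin{lemma}\label{lem:pool}
There is $\kappa=\order(\tau dL/n)$ with the following property. For each fixed $\alpha\in(0,1]$, with probability at least $1-1/T$, all $\pi,\pi'\in\Pi$ and $Y\in\R^d$ satisfy
\[
|\ip{\Delta(\pi)-\Delta(\pi'),Y}|\le\frac\alpha n\sum_{s\le n}|\ip{\pi(\calA_s)-\pi'(\calA_s),Y}|+\frac\kappa\alpha\|Y\|.
\]
\end{lemma}
\begin{proof}
Fix $\pi,\pi'$ and a unit vector $Y$. Let $X_s=\ip{\pi(\calA_s)-\pi'(\calA_s),Y}\in[-2,2]$ and $\bar X_s=\E[X_s\mid\calF_{s-\tau},y_s]$. Let $\xi=\pm\alpha/4$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$,
\[
\E\big[e^{\xi(X_s-\bar X_s)-\xi^2X_s^2}\mid\calF_{s-\tau},y_s\big]\le(1+\xi\bar X_s)e^{-\xi\bar X_s}\le1 .
\]
Along a residue class modulo $\tau$, the factors preceding $s$ are $\calF_{s-\tau}$-measurable. So the product of these factors over a class has mean at most one.

Apply Markov's inequality, with a union bound over both signs, all classes, all pairs in $\Pi$, and a $1/T$-net of the unit sphere of size at most $(3T)^d$. Put $\iota=\log(2\tau T|\Pi|^2(3T)^d)=\order(dL)$. Summing over the classes gives, with probability at least $1-1/T$,
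\[
\Big|\sum_{s\le n}(X_s-\bar X_s)\Big|\le\frac\alpha4\sum_{s\le n}X_s^2+\frac{4\tau\iota}\alpha\le\frac\alpha2\sum_{s\le n}|X_s|+\frac{4\tau\iota}\alpha .
\]
Divide by $n$. Passing from the net to the sphere adds at most $5/T$. So $\kappa=(4\tau\iota+5)/n$ suffices, and homogeneity gives the claim for all $Y$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\mu=\min\{\kappa/\rho,\,4\sqrt\kappa\}$. There is an event $\calE\in\calF_n$ of probability at least $1-2/T$ on which, for all $\theta,Y\in\R^d$ and all mixtures $\pi,\pi'$ of policies in $\Pi$,
\[
|\ip{\Delta(\pi)-\Delta(\pi'),Y}|\le\rho\|Y\|_{\Sigma_\theta}\big(h^\circ_\theta(\pi)+h^\circ_\theta(\pi')\big)+\mu\|Y\|.
\]
\end{lemma}
\begin{proof}
Let $\calE$ be the event that Lemma~\ref{lem:pool} holds for both $\alpha=\rho$ and $\alpha=\min\{1,\sqrt\kappa\}$. The left side of the claim is convex in $(\pi,\pi')$ and the right side is affine, so it suffices to consider $\pi,\pi'\in\Pi$.

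If $\kappa\le1$, the second choice of $\alpha$ bounds the left side by $3\sqrt\kappa\|Y\|$. If $\kappa>1$, the left side is trivially at most $4\|Y\|$. Since $h_\theta^\circ\ge0$, the claim holds with $4\sqrt\kappa$ in place of $\mu$.

For the other bound, label the two points $\pi(\calA_s),\pi'(\calA_s)$ as $a_s^+,a_s^-$ so that $\ip{a_s^+-a_s^-,Y}\ge0$. The points $z^\pm=\frac1n\sum_sa_s^\pm-\theta/(T\|\theta\|)$ lie in $\calK$. By Lemma~\ref{lem:geom}(iii),
\[
\frac1n\sum_{s\le n}|\ip{\pi(\calA_s)-\pi'(\calA_s),Y}|=\ip{z^+-z^-,Y}\le\|Y\|_{\Sigma_\theta}\big(h_\theta(z^+)+h_\theta(z^-)\big).
\]
Relabeling does not change the sum of the two points, and $h_\theta$ is affine. So the last bracket equals $h^\circ_\theta(\pi)+h^\circ_\theta(\pi')$. Now use $\alpha=\rho$.
\end{proof}

\section{Regret Analysis}\label{app:regret}

Until Section~\ref{app:finish}, fix a base learner whose learning rate satisfies
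\begin{equation}\label{eq:valid}
b=\frac{r^2}{25d\eta}\ \ge\ 10\tau+4\Gamma+\mu N .
\end{equation}
Let $\bar\ell_t$ be its expected loss in round $t$, given $\calG_t$ and given that it is selected. Put
\[
f_t(z)=\ip{\pi^z(\calA_t),y_t},\qquad f_t^\star=\ip{\pi^\star(\calA_t),y_t},\qquad u=\Big(1-\frac1T\Big)\hat\psi(\pi^\star)+\frac{x_0}T\in\calK,
\]
where $x_0$ is the centroid of $\calK$.

We stop the analysis at the first time $\sigma\ge n$ at which one of the following holds.
\begin{itemize}[itemsep=0pt]
\item \textsf{End}: the epoch is over.
\item \textsf{Fail}: the event $\calE$ fails, or this learner has computed an inaccurate $P$, or some $\pi\in\Pi$ has $|\sum_{s=n+1}^\sigma\ip{\psi_s(\pi)-\bar\psi_n(\pi),y_s}|>\Gamma$.
\item \textsf{Escape}: a phase has just ended, and the updated $\theta$, before any reset, has $\ip{\theta,u-x_\theta}>4T$.
\end{itemize}
This is a stopping time, and $\Pr[\textsf{Fail}]\le4/T$.

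Since $h_\theta$ is affine and nonnegative on $\calK$, we have $h_\theta(\hat\psi(\pi^\star))\le2h_\theta(u)$. Together with $h^\circ_\theta(\pi^\star)\ge0$, this gives
\begin{equation}\label{eq:theta}
h^\circ_\theta(\pi^\star)\le2h_\theta(u),\qquad\|\theta\|\le2Th_\theta(u).
\end{equation}
So $\|\theta\|\le16T^2\le T^3$ until \textsf{Escape}, and no reset occurs before $\sigma$.

If a phase is unfinished at time $\sigma$, close it there and apply the update, for the analysis only. This partitions $(n,\sigma]$ into nonempty phases $\calT_e=(s_e,s_{e+1}]$ for $e=1,\dots,m$. Let $\theta_e,q_e,x_e,\Sigma_e,h_e,P_e$ be the quantities of phase $e$. These and the event $\{e\le m\}$ are $\calF_{s_e}$-measurable, and $\{t\in\calT_e\}\in\calF_{t-1}$. Let $G_e=\sum_{t\in\calT_e}g_t$, and let $\theta_{m+1}$ be the last update, before any reset. Then $\E\sum_{n<t\le\sigma}(\bar\ell_t-f_t^\star)$ is the sum of
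\begin{align*}
\textbf{Tilt}&=\E\sum_{e\le m}\sum_{t\in\calT_e}\big(\bar\ell_t-\E_{q_e}f_t\big),\\
\textbf{Bias}&=\E\sum_{e\le m}\Big(\sum_{t\in\calT_e}\big(\E_{q_e}f_t-f^\star_t\big)-\ip{x_e-u,P_eG_e}\Big),\\
\textbf{Bonus}&=\E\sum_{e\le m}\ip{x_e-u,\lambda\theta_e/\eta},\\
\textbf{EW-Reg}&=\E\sum_{e\le m}\ip{x_e-u,\,P_eG_e-\lambda\theta_e/\eta}.
\end{align*}

\subsection{Bounding the Tilt term}

\begin{lemma}\label{lem:round}
Let $t\in\calT_e$. Drop the index $e$, and let $G$ be the running sum before round $t$. Then
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\bar\ell_t\le\E_qf_t-34\eta\ip{PG,\E_tg_t}+1/T$;
\item $\E_t\|g_t\|_P^2\le6d/w_t$ and $\|g_t\|_P\le B$, so that $\|G_e\|_P\le2B$;
\item $\|\E_tg_t-\Cov_{z\sim q}(z,f_t(z))\|_{\Sigma^{-1}}\le1/T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde\E$ denote expectation over the sampler's pair $(z,z')$. Its law is within total variation $2T^{-4}$ of $q\otimes q$. By steps 1--3 of Algorithm~\ref{alg:base},
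\[
\E_tg_t=\tfrac12\tilde\E\big[I(z-z')(f_t(z)-f_t(z'))\big],\qquad\bar\ell_t=\tilde\E f_t(z)-\tilde\E\big[I\chi(f_t(z)-f_t(z'))\big].
\]
Substituting the definition of $\chi$ gives (i).

For (ii), note that $\tilde\E[I\|z-z'\|_P^2]\le2(1+\rho)d+800L^2dT^{-4}\le4d$. Since $p\in[\frac14,\frac34]$, we have $\frac1p+\frac1{1-p}\le\frac{16}3$. Hence $\E_t\|g_t\|_P^2\le\frac1{4w_t}\cdot\frac{16}3\cdot4d\le6d/w_t$. Also, $w_t\ge\beta$ gives $\|g_t\|_P\le40L\sqrt d/\beta\le r\sqrt T\le B$.

For (iii), the integrand in $\E_tg_t$ has $\Sigma^{-1}$-norm at most $30L\sqrt d\le T$. So replacing the sampler by $q$ costs at most $4T^{-3}$. Now let $z,z'\sim q$. Since $\|G\|_P<B$, we have $\|PG\|_\Sigma\le\sqrt2B$. Apply Lemma~\ref{lem:geom}(iv) with $s=10L$ to $PG/(\sqrt2B)$ and to the $d$ columns of $\Sigma^{-1/2}$. Except with probability $4(d+1)T^{-5}\le8T^{-4}$, this gives $|\chi|\le170\sqrt2\,rL\le\frac14$ and $\|z-z'\|_P\le20L\sqrt d$, that is, $I=1$. For $\|v\|_\Sigma\le1$, Cauchy--Schwarz then yields $\E[(1-I)|\ip{v,z-z'}|]\le4T^{-2}$. So deleting $I$ costs at most $4T^{-2}$. What remains is $\Cov_q(z,f_t(z))$.
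\end{proof}

\begin{lemma}\label{lem:tilt}
$\textbf{\textup{Tilt}}\le1-17\eta B^2(\E m-d-1)+102\eta d\,\E\sum_t1/w_t$, where the sum is over the epoch.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:round}(i), the tower rule and \eqref{eq:profit},
\[
\textbf{Tilt}\le1-17\eta\,\E\sum_{e\le m}\Big(\|G_e\|_{P_e}^2-\sum_{t\in\calT_e}\|g_t\|_{P_e}^2\Big).
\]
At most $d$ phases last $N$ rounds. Apart from these and the last phase, every phase has $\|G_e\|_{P_e}\ge B$. Lemma~\ref{lem:round}(ii) bounds the inner sum.
\end{proof}

\subsection{Bounding the Bias and Bonus terms}

\begin{lemma}\label{lem:bias}
$\textbf{\textup{Bias}}\le\E\sum_{e\le m}(5bh_e(u)+2b)$, and $\textbf{\textup{Bias}}+\textbf{\textup{Bonus}}\le\eta B^2\,\E m$.
\end{lemma}
\begin{proof}
Fix $e$, work on the event $\{e\le m\}$, and drop the index $e$ from $\theta,q,x,\Sigma,h,P$. Write $\E'=\E[\,\cdot\mid\calF_{s_e}]$, and define
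\[
Y=\E'\sum_{t\in\calT_e}y_t,\qquad\bar G=\E'G_e,\qquad\Phi(\pi)=\E'\sum_{t\in\calT_e}\ip{\pi(\calA_t),y_t}\quad(\pi\in\Pi).
\]
Note that $\|Y\|\le N\le T$.

\emph{Step 1: replacing the contexts of the phase.}
Fix $\pi\in\Pi$. Let $Z_t=\ip{\pi(\calA_t)-\psi_t(\pi),y_t}$, with $Z_t=0$ for $t>T$. Then $|Z_t|\le2$ and $\E[Z_{t+\tau-1}\mid\calF_{t-1}]=0$. By optional stopping, $\E'\sum_{t\in\calT_e}Z_{t+\tau-1}=0$. This sum and $\sum_{t\in\calT_e}Z_t$ differ in at most $2(\tau-1)$ terms.

Next, the partial sums of $\ip{\psi_t(\pi)-\bar\psi_n(\pi),y_t}$ from $n+1$ are bounded in absolute value by $\Gamma$ before $\sigma$, and by $\Gamma+2$ at $\sigma$. Therefore
\begin{equation}\label{eq:replace}
|\Phi(\pi)-\ip{\bar\psi_n(\pi),Y}|\le4(\tau-1)+2\Gamma+2 .
\end{equation}
The same bound holds for mixtures.

\emph{Step 2: the loss of the phase is nearly linear.}
Let $\delta(z)=\Phi(\pi^z)-\ip{z,Y}$ and $\delta^\star=\Phi(\pi^\star)-\ip{u,Y}$. Both $\|\hat\psi(\pi^z)-z\|$ and $\|\hat\psi(\pi^\star)-u\|$ are at most $3/T$. So \eqref{eq:replace} gives
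\[
|\delta(z)-\ip{\Delta(\pi^z),Y}|\le5\tau+2\Gamma,\qquad|\delta^\star-\ip{\Delta(\pi^\star),Y}|\le5\tau+2\Gamma .
\]
By Lemma~\ref{lem:fw}, $h^\circ_\theta(\pi^z)\le h(z)+\|\theta\|T^{-3}\le h(z)+1$. Combining Lemma~\ref{lem:local} with \eqref{eq:valid} and \eqref{eq:theta}, we obtain for all $z,z'\in\calK$
\begin{align}
|\delta(z)-\delta(z')|&\le\rho\|Y\|_\Sigma\big(h(z)+h(z')+2\big)+b,\label{eq:dd}\\
|\delta(z)-\delta^\star|&\le\rho\|Y\|_\Sigma\big(h(z)+1+2h(u)\big)+b.\label{eq:dstar}
\end{align}

\emph{Step 3: the bias of the estimator.}
Under $q$, the function $h$ has mean $4d$, and its variance is at most $d$ by Lemma~\ref{lem:geom}(ii). Thus $\E(h(z)+h(z')+2)^2\le102d^2$. Since $\Var_q\delta=\frac12\E(\delta(z)-\delta(z'))^2$, inequality \eqref{eq:dd} yields $\sqrt{\Var_q\delta}\le8d\rho\|Y\|_\Sigma+b$.

The distribution $q$ and the mixture weights of $\pi^z$ are $\calF_{s_e}$-measurable. Summing Lemma~\ref{lem:round}(iii) over the phase therefore shows that $\bar G$ is within distance $1$, in the norm $\|\cdot\|_{\Sigma^{-1}}$, of
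\[
\Cov_q(z,\Phi(\pi^z))=\Sigma Y+\Cov_q(z,\delta(z)).
\]
By Cauchy--Schwarz, $\|\Cov_q(z,\delta(z))\|_{\Sigma^{-1}}\le\sqrt{\Var_q\delta}$. As $b\ge1$, we get
\begin{equation}\label{eq:selfbound}
\|\bar G-\Sigma Y\|_{\Sigma^{-1}}\le8d\rho\|Y\|_\Sigma+2b .
\end{equation}
Lemma~\ref{lem:round}(ii) and \eqref{eq:P} give $\|\bar G\|_{\Sigma^{-1}}\le3B$. With \eqref{eq:params}, inequality \eqref{eq:selfbound} now implies $\|Y\|_\Sigma\le3B+\frac12\|Y\|_\Sigma+B$. Hence $\|Y\|_\Sigma\le8B$ and $8d\rho\|Y\|_\Sigma\le b$. Also, $\|(P-\Sigma^{-1})\bar G\|_\Sigma\le3\rho B\le b$. Using \eqref{eq:selfbound} once more, we conclude that $\|P\bar G-Y\|_\Sigma\le4b$.

\emph{Step 4: the contribution of the phase.}
By Lemma~\ref{lem:geom}(iii) and \eqref{eq:dstar}, the conditional mean of the $e$th term of $\textbf{Bias}$ is
\begin{align*}
\E_q\Phi(\pi^z)-\Phi(\pi^\star)-\ip{x-u,P\bar G}&=\ip{x-u,Y-P\bar G}+\E_q\delta-\delta^\star\\
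&\le4bh(u)+\frac b{8d}\big(4d+1+2h(u)\big)+b\\
&\le5bh(u)+2b .
\end{align*}
This proves the first claim. Since $\lambda/\eta=5b$, the $e$th term of $\textbf{Bonus}$ equals $5b(4d-h(u))$. The two terms add up to at most $22db\le\eta B^2$.
\end{proof}

\subsection{Bounding the EW-Reg term}

\begin{lemma}\label{lem:ew}
$\textbf{\textup{EW-Reg}}\le2dL/\eta+16\eta B^2\,\E m-2T\Pr[\textup{\textsf{Escape}}]$.
\end{lemma}
\begin{proof}
Let $U(\theta)=\Lambda(\theta)+\ip{\theta,u}$, so that $U(0)=0$. The step $v_e=\theta_{e+1}-\theta_e=\eta P_eG_e-\lambda\theta_e$ satisfies $\|v_e\|_{\Sigma_e}\le3\eta B+\lambda\sqrt d\le4r\le\frac12$. By Lemma~\ref{lem:geom}(i), $U(\theta_{e+1})-U(\theta_e)\le-\ip{x_e-u,v_e}+16r^2$. Summing over $e$ and dividing by $\eta$ gives
\[
\textbf{EW-Reg}\le-\E U(\theta_{m+1})/\eta+16\eta B^2\,\E m .
\]
For $\alpha\in\{\frac12,1\}$, consider the set $(1-\alpha)x_\theta+\alpha\big((1-\frac1T)\hat\psi(\pi^\star)+\frac1T\calK\big)\subseteq\calK$. It has relative volume $(\alpha/T)^d$ and centroid $(1-\alpha)x_\theta+\alpha u$. Restricting the integral in $\Lambda$ to this set and using Jensen's inequality gives
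\[
U(\theta)\ge-d\log(2T)+(1-\alpha)\ip{\theta,u-x_\theta}.
\]
Apply this to $\theta_{m+1}$, with $\alpha=\frac12$ on \textsf{Escape} and $\alpha=1$ otherwise. The claim follows from $\log(2T)\le2L$ and $\eta\le1$.
\end{proof}

\subsection{Finishing up}\label{app:finish}

The rounds of the epoch after $\sigma$ contribute at most $2T(\Pr[\textsf{Fail}]+\Pr[\textsf{Escape}])\le8+2T\Pr[\textsf{Escape}]$. Add this to Lemmas~\ref{lem:tilt}, \ref{lem:bias} and \ref{lem:ew}. The terms in $\E m$ and in $\Pr[\textsf{Escape}]$ cancel, and $17(d+1)\eta B^2\le dL/\eta$. Since $102\eta_id\le\beta$, every base learner $i$ satisfying \eqref{eq:valid} has
\begin{equation}\label{eq:base}
\E\sum_t(\bar\ell_{t,i}-f_t^\star)\le\frac{3dL}{\eta_i}+9+\beta\,\E\sum_t\frac1{w_{t,i}} .
\end{equation}
Here and below, the sums run over the whole epoch.

\begin{lemma}\label{lem:master}
For every $i$, we have $\E\sum_t(\ell_t-\bar\ell_{t,i})\le5M\beta T-\beta\,\E\sum_t1/w_{t,i}$.
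\end{lemma}
\begin{proof}
Since $|\hat\ell_{t,j}|\le2/\beta\le\sqrt T$, the standard bound for exponential weights gives
\[
\sum_t\big(\ip{\nu_t,\hat\ell_t}-\hat\ell_{t,i}\big)\le\sqrt T\log M+\frac1{\sqrt T}\sum_t\sum_j\nu_{t,j}\hat\ell_{t,j}^2 .
\]
We have $\nu_{t,j}\le2w_{t,j}$ and $\E_t\hat\ell_{t,j}^2\le2/w_{t,j}+2$. So the right side has mean at most $7M\sqrt T\le M\beta T$. On the left side, $\E_t\hat\ell_{t,j}=\bar\ell_{t,j}-\beta/w_{t,j}$ and $\sum_j\nu_{t,j}\beta/w_{t,j}\le2M\beta$. Finally, $\E_t\ell_t=\sum_jw_{t,j}\bar\ell_{t,j}\le\sum_j\nu_{t,j}\bar\ell_{t,j}+2M\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:valid} says that $1/\eta\ge Q$, where $Q=25d(10\tau+4\Gamma+\mu N)/r^2$ is deterministic. If $Q>T$, the regret of the epoch is at most $2Q$. Otherwise, some base learner has $Q\le1/\eta_i\le2\max\{Q,\sqrt T\}$, and we add \eqref{eq:base} to Lemma~\ref{lem:master} for this $i$. In both cases the regret of the epoch is
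\[
\order\big(M\beta T+dL(\sqrt T+Q)\big)=\order\big(L^3d\sqrt T+L^3d^2(\Gamma+\tau+\mu N)\big).
\]
From $N\le2n/d$, $\kappa=\order(\tau dL/n)$ and $1/\rho=\order(d^2L)$, we get
\[
d^2\mu N=\order\Big(\min\big\{d^4\tau L^2,\ \sqrt{d^3\tau TL}\big\}\Big).
\]
The term $d^2\tau$ obeys the same bound because $d\tau\le T$. Summing over the $\order(L)$ epochs proves the regret bound. The running time follows from Lemmas~\ref{lem:fw} and \ref{lem:comp}, since the reset keeps $\|\theta\|\le T^3$ in every base learner.
\end{proof}

\section{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

In each case we apply \eqref{eq:cusum} to every $\pi\in\Pi$. Norms are controlled through a $\frac12$-net of the unit sphere of size at most $5^d$. A union bound over this net, over $\Pi$ and over $t$ involves $e^{\order(dL)}$ events.

\paragraph{(a)} Put the whole final sequence in $\calF_0$, so that $\psi_t(\pi)=\pi(\calA_t)$. Let $\psi$ be the mean of $\pi(\calA)$ under the original context distribution. For the original sequence, Hoeffding's inequality bounds both maxima in \eqref{eq:cusum} by $\order(\sqrt{dTL})$, for all $\pi\in\Pi$, with probability at least $1-1/T$. A prefix of the permuted sequence differs from the original prefix of the same length in at most $2W$ pairs. Overwriting changes at most $C$ more terms. Each term has size at most $2$, so both maxima grow by $\order(W+C)$.

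\paragraph{(b)} Let $\psi$ be the average of $\psi_t(\pi)$ over one period. All partial sums of $\psi_t(\pi)-\psi$ have norm at most $2W$. Summation by parts bounds the first maximum in \eqref{eq:cusum} by $2W(1+V)$.

\paragraph{(c)} Use the natural filtration, and let $\psi$ be the average of $\pi(\calA)$ over all $T$ action sets. Then $\psi_t(\pi)$ is the average over the $T-t+1$ sets not yet shown, which form a uniform sample without replacement. By \citet{hoeffding1963}, with probability at least $1-1/T$ we have $\|\psi_t(\pi)-\psi\|=\order(\sqrt{dL/(T-t+1)})$ for all $t$ and all $\pi\in\Pi$. Summing over $t$ bounds both maxima by $\order(\sqrt{dTL})$.

\paragraph{(d)} Let $\psi=\E_{\calA\sim D}\pi(\calA)$. Then $\|\psi_t(\pi)-\psi\|\le2\TV(D_t,D)$, so both maxima are at most $2C$. \qed

\end{document}
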